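# What the Credible Intervals of a Deep Generative Varying Coefficient Model Measure: Adam, Perron Eigenvectors and Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

The GeoVAE of Jeon, Scheffler and Guhaniyogi reports credible intervals for spatially varying coefficients by sampling from Gaussian decoders. Its objective drives every decoder variance to zero, so the reported uncertainty map depends on the optimizer. We determine this map for Adam, with its default momentum parameters, in the small-step limit. Relative to their mean-field values, the variances align with the Perron eigenvector of the entrywise square of the design correlation matrix. Decoders with unequal output speeds give a nonlinear version of this eigenvector. Convergence is global when the output layers are trained, and local when all layers of deep stochastic decoders are trained. For cubic B-splines, the map at first ignores the sampling density and eventually concentrates exponentially at the corners of the domain. No stopping time, followed by any common rescaling, improves on the calibration of the untrained decoder. Gradient flow on the same objective produces the mean-field shape.

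## 1 Introduction

A spatially varying coefficient model (Gelfand et al., 2003) relates an outcome to $J$ predictors through

$$y(u)=\sum_{j=0}^J x_j(u)\beta_j(u)+\epsilon(u),\qquad x_0\equiv1,\quad \epsilon(u)\sim N(0,\tau^2).$$

Such a model is usually fitted to learn where a predictor matters. The answer rests on a map of the uncertainty in $\beta_j(u)$.

Jeon, Scheffler and Guhaniyogi (2026) produce this map without MCMC. Their GeoVAE expands each surface in a basis and generates the basis coefficients from a Gaussian decoder with diagonal covariance. It is trained on a single response vector by Adam with early stopping. Conformal calibration is applied to the response intervals, while the coefficient intervals come directly from the decoders. The objective contains no entropy or divergence term for the basis coefficients, so nothing in it keeps these intervals open. We ask what their widths measure. In particular, does training at least give them the right spatial shape?

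### 1.1 Existing Approaches

Collapse of decoder variances is known for variational autoencoders (Dai and Wipf, 2019). Wenger et al. (2025) study gradient descent on an expected loss without a divergence term. For mean-field Gaussian inference, the errors of the exact variational optimum are analyzed by Margossian and Saul (2023) and Odgers et al. (2026). Our objective has no optimum.

Balles and Hennig (2018) interpret Adam (Kingma and Ba, 2015) through the signal-to-noise ratio of each gradient coordinate. Dereich and Jentzen (2024) introduce the Adam vector field. Dereich, Jentzen and Kassing (2025) prove that Adam follows its flow, and obtain local convergence to finite minimizers. We use their field with a vanishing stabilizing constant. Zhang et al. (2026) study Adam near a manifold of minimizers.

The closest results with an infimum at infinity concern separable classification. Zhang, Zou and Cao (2024) identify the limiting direction of deterministic Adam. Baek, Song and Yun (2025) characterize it for per-sample Adam on general data, using a proxy in which the second momentum parameter tends to one and assuming directional convergence. A direction does not answer our question. All log-variances diverge at the same rate, and the uncertainty map is the bounded term that remains.

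### 1.2 Our Contribution

**(A) An exact equation for the variances.** With momentum parameters fixed, Adam lowers each log-variance at a speed that depends on a single local measure of collinearity. We prove that this speed is strictly monotone.

**(B) The limiting map.** We prove convergence to a Perron profile. The result extends locally to deep decoders with random latent inputs and all decoder layers trained.

**(C) Localization.** For the cubic spline basis of GeoVAE, the limiting map is exponentially small away from the corners of the domain.

**(D) No good stopping time.** The spread of the calibration ratios is asymptotically never smaller than at initialization.

Section 2 describes the objective and the training dynamics. Section 3 states the convergence results, and Section 4 applies them to spatial bases. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Methodology

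### 2.1 Basis Representation and Objective

Write $\beta_j(u)=B(u)^\top\alpha_j$ and stack the $N$ observations as $y=D\alpha+\epsilon$, with $\alpha\in\mathbb R^K$. Let $\hat\alpha$ be the least squares estimate, $H=D^\top D/\tau^2$, and $|v|_H^2=v^\top Hv$.

Given the vector $\gamma$ of local and shared latent variables, the decoders generate

$$\alpha=\mu(\gamma)+\sigma(\gamma)\odot\xi,\qquad \sigma_k^2=e^{r_k},\qquad \xi\sim N(0,I_K).$$

In decoder $j$, both $\mu_k$ and $r_k$ are affine functions of the last hidden layer $h_j$. We call these affine maps the mean head and the variance head. Up to an additive constant, the GeoVAE objective is

$$\tfrac12E|\mu(\gamma)-\hat\alpha|_H^2+\tfrac12\sum_kH_{kk}E\sigma_k^2(\gamma)+\text{weighted KL terms of the encoders}.\tag{1}$$

Every term is nonnegative, and the infimum zero is not attained. Along any minimizing sequence the encoders approach their priors, the mean approaches $\hat\alpha$, and the variances vanish.

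The shape of the variances could still be useful. The best diagonal Gaussian approximation to the flat-prior posterior $N(\hat\alpha,H^{-1})$, in the variational sense, has variances $1/H_{kk}$. We therefore study the *calibration ratios*

$$w_k=H_{kk}\sigma_k^2.$$

If the $r_k$ are free parameters, gradient flow on (1) gives $1/w_k(t)=1/w_k(0)+t/2$. All ratios become asymptotically equal, so one rescaling recovers the mean-field variances.

### 2.2 The Adam Flow

At each step Adam draws $(\gamma,\xi)$ afresh and differentiates $\ell=\frac12|\alpha-\hat\alpha|_H^2$. Let $b_1,b_2$ be its momentum parameters. For $i\ge0$ put $p_i=(1-b_1)b_1^i$ and $q_i=(1-b_2)b_2^i$. For a sequence $\mathbf g=(g_i)_{i\ge0}$ define

$$\|\mathbf g\|_q^2=\sum_iq_ig_i^2,\qquad \Phi(\mathbf g)=\frac{\sum_ip_ig_i}{\|\mathbf g\|_q},\qquad\Phi(0)=0.$$

By Cauchy–Schwarz, $|\Phi|\le M:=(\sum p_i^2/q_i)^{1/2}$.

For a square-integrable random variable $g$, let $\mathcal A(g)=E\Phi(\mathbf g)$, where $\mathbf g$ consists of independent copies of $g$. Then $\mathcal A(cg)=\operatorname{sign}(c)\mathcal A(g)$. The *Adam flow* moves each trained parameter by

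$$\dot\theta_\iota=-\mathcal A(\partial\ell/\partial\theta_\iota).\tag{2}$$

Lemma A.1 shows that (2) is the limit of Adam as the step size and the stabilizing constant tend to zero. Time is the step size multiplied by the number of steps.

## 3 Theoretical Study

### 3.1 Notations

Define the entrywise square of the design correlation matrix, and the associated local ratios, by

$$A_{kl}=\frac{H_{kl}^2}{H_{kk}H_{ll}},\qquad x_k=\log w_k,\qquad \lambda_k(x)=\frac{(Aw)_k}{w_k}=\sum_lA_{kl}e^{x_l-x_k}\ \ge1.$$

Let $g_\rho$ be the product of two standard normal variables with correlation $\rho\in[0,1]$. The *speed function* is

$$F(\lambda)=\mathcal A(g_{\lambda^{-1/2}}),\qquad\lambda\ge1.$$

It enters as follows. When $\mu=\hat\alpha$ and $\sigma$ is nonrandom,

$$\frac{\partial\ell}{\partial r_k}=\tfrac12\sigma_k\xi_k\,\{H(\sigma\odot\xi)\}_k\ \overset{d}{=}\ \tfrac12\sqrt{w_k(Aw)_k}\;g_{\lambda_k^{-1/2}}.\tag{3}$$

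Adam discards the prefactor and retains only $\lambda_k$. For $k$ in decoder $j$, put $\kappa_k=1+\|h_j\|_1$. The *reduced flow* is

$$\dot x_k=-\kappa_kF(\lambda_k(x)).\tag{4}$$

We write $\operatorname{osc}x=\max_kx_k-\min_kx_k$. Positive constants $c,C$ may change from line to line.

### 3.2 Assumptions

**Assumption 1 (Design).** $D$ has full column rank, $K\ge2$, and the graph of nonzero entries of $H$ is connected.

**Assumption 2 (Optimizer).** $0\le b_1\le b_2<1$ and $b_2\ge0.999$. One draw is used per step, and $\tau$ is fixed.

**Assumption 3 (Encoders).** The encoders are held at their priors, so $\gamma\sim N(0,I)$.

For deep decoders, let $W$ collect the first-layer weights and $a$ the variance heads. Let $\vartheta$ collect all other decoder parameters. Write $m(\vartheta)$ and $h_j(\vartheta)$ for the mean and the hidden layer at $\gamma=0$.

**Assumption 4 (Regular fit).** The activation is $C^2$ with bounded first and second derivatives. The point $\vartheta^*$ satisfies $m(\vartheta^*)=\hat\alpha$. No partial derivative of $m$ vanishes at $\vartheta^*$, and those with respect to first-layer biases are linearly independent.

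Assumption 1 loses little, since the output-layer dynamics separate over connected components. Assumption 2 includes the defaults $(0.9,0.999)$. Assumption 3 places the encoders where (1) sends them. Assumption 4 holds for softplus networks with generic weights and suitably chosen output biases, provided the layer widths are nondecreasing and at most the output dimension.

### 3.3 Main Convergence Results

**Proposition 3.1.** *Under Assumptions 1 and 2:*

*(i) $F$ is continuous, positive and strictly decreasing, with limit zero. The map $\rho\mapsto\mathcal A(g_\rho)$ is Lipschitz, and $F(\lambda)=(\lambda+2)^{-1/2}+O(\sqrt{1-b_2})$.*

*(ii) For every positive vector $\kappa$ there are a unique $\nu>0$ and a unique positive probability vector $\psi$ such that*

$$\kappa_kF\{(A\psi)_k/\psi_k\}=\nu\quad\text{for all }k.\tag{5}$$

*If all $\kappa_k$ equal $\kappa$, then $\psi$ is the Perron eigenvector of $A$ and $\nu=\kappa F(\lambda_{\max}(A))$.*

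**Theorem 3.2 (Output layers).** *Let Assumptions 1 and 2 hold. Set $W=0$, freeze the hidden layers, and train both heads by (2). From every initial value, $\mu(t)\to\hat\alpha$ and, for some $C>0$,*

$$\sigma_k^2(t)=\{C+o(1)\}\,e^{-\nu t}\,\frac{\psi_k}{H_{kk}}.$$

*If $\mu(0)=\hat\alpha$, then $x(t)$ solves (4) exactly.*

**Theorem 3.3 (Deep decoders).** *Let Assumptions 1–4 hold, and train all decoder parameters by (2). Fix variance heads $a^0$, and let $a^T$ be obtained by lowering all their biases by $T$. For all large $T$, consider any solution with*

$$|\vartheta(0)-\vartheta^*|+|W(0)|\le e^{-T},\qquad|a(0)-a^T|\le1.$$

*Then $W\to0$ and $\vartheta\to\vartheta_\infty$, with $m(\vartheta_\infty)=\hat\alpha$. Moreover, for some $C>0$,*

$$e^{\nu t}\operatorname{Cov}(\alpha)\longrightarrow C\operatorname{diag}(\psi_k/H_{kk}),$$

*where $(\nu,\psi)$ solves (5) with $\kappa$ evaluated at $\vartheta_\infty$. For all $t$, the vector $x(t)$, evaluated at $\gamma=0$, is within $O(e^{-T/4})$ of the solution of (4) with these speeds and the same initial value.*

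The limiting covariance is diagonal, so the shared latent variable leaves no dependence between coefficient surfaces. With equal speeds, the limiting map has the mean-field shape exactly when all row sums of $A$ are equal.

## 4 Spatial Uncertainty Maps

### 4.1 Cubic B-Splines

On $[0,1]^d$, take tensor products of clamped cubic B-splines with $L$ equal cells per axis. The simulations of Jeon et al. use cubic tensor splines with $d=2$ and $L=9$.

Number the splines on an axis by $i=0,\dots,L+2$, and put $\operatorname{dist}(i)=\min(i,L+2-i)$. For a basis index $k$, let $\operatorname{bd}(k)$ and $\operatorname{co}(k)$ be the minimum and maximum of $\operatorname{dist}$ over its $d$ coordinates. They measure distance to the boundary and to the nearest corner. Put

$$\Lambda=1+2\,\frac{1191^2+120^2+1}{2416^2}=1.4909\ldots$$

**Assumption 5 (Sampling).** Locations are i.i.d. with a positive Lipschitz density $f$. Predictor vectors are i.i.d., independent of the locations, sub-Gaussian and centered, with identity covariance. Both $d$ and $J$ are fixed, $L\to\infty$, and $N\ge L^{d+2}\log L$.

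For $d=2$, the sample size condition holds at the basis sizes in the consistency theorems of Jeon et al.

**Theorem 4.1.** *Let Assumptions 2 and 5 hold. Train as in Theorem 3.2, with equal speeds and time scaled so that $\kappa=1$. Start from $\mu=\hat\alpha$ and $\sigma_k\equiv\sigma_0$. With probability tending to one, the following hold for all $k$ and $t\ge0$, with constants independent of $L,N,\tau,\sigma_0$.*

*(a) The bulk ignores the design:*
$$\left|\log\frac{\sigma_k^2(t)}{\sigma_0^2}+F(\Lambda^d)\,t\right|\le\frac{Ct}{L}+e^{Ct+6-\operatorname{bd}(k)}.$$

*(b) The boundary takes over:*
$$w_k(t)\le Ce^{-c\min\{t,\operatorname{bd}(k)\}}\max_lw_l(t).$$

*(c) Every nonnegative top eigenvector $\psi$ of $A$ is localized at the corners:*
$$\psi_k\le Ce^{-c\operatorname{co}(k)}\|\psi\|_2.$$

At initialization, the interior ratios $w_k$ are asymptotically proportional to $f$. They therefore spread over a factor $\max f/\min f$. Gradient flow reduces this factor to one. Adam never reduces it.

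**Corollary 4.2 (No good stopping time).** *On the events of Theorem 4.1, let $t_L$ be arbitrary stopping times, possibly depending on the data. Suppose that intervals $[a_L,qa_L]$, with $q$ fixed, contain all but $o(K)$ of the ratios $w_k(t_L)$. Then*

$$q\ge\max f/\min f.$$

*If $t_L/L\not\to0$, no finite $q$ suffices.*

These results transfer to pointwise intervals. The reported variance of $\beta_j(u)$ is $V_j(u)=\sum_kB_k(u)^2\sigma_{jk}^2$. Let $S_j(u)$ be the sampling variance of its least squares estimate.

The Gram matrix of $L^2$-normalized B-splines has eigenvalues between positive constants that depend only on the spline order (de Boor, 1973). Together with (11) below, this shows that $V_j(u)/S_j(u)$ is within a constant factor of a weighted average of the $w_k$ active at $u$.

Now rescale the Perron map so that its largest ratio is at most a power of $L$. The least squares estimate is Gaussian, so conditional coverage is at most $C\sqrt{V_j(u)/S_j(u)}$. By (c), coverage tends to zero at every fixed point other than a corner.

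### 4.2 A Binary Land Cover Predictor

The vegetation analysis of Jeon et al. has an intercept and an urban indicator. To isolate the role of the predictor, take a piecewise constant basis and equal speeds. A cell with $N_c$ observations and urban fraction $\pi\in(0,1)$ has

$$H=\frac{N_c}{\tau^2}\begin{pmatrix}1&\pi\\\pi&\pi\end{pmatrix},\qquad A=\begin{pmatrix}1&\pi\\\pi&1\end{pmatrix}.$$

By Theorem 3.2, the reported variance of the urban effect decays at the exponential rate $\kappa F(1+\pi)$. Its sampling variance is $\tau^2/\{N_c\pi(1-\pi)\}$. Since $F$ is decreasing, the cell with the smallest urban fraction eventually receives the narrowest interval, whatever the cell sizes.

## 5 Conclusion and Future Work

In the regimes analyzed here, Adam lowers GeoVAE's log-variances at speeds set by local collinearity, and the resulting map converges to a Perron profile. The conformal intervals for responses are a separate construction, and our results do not concern them.

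The analysis has limits. The step size and stabilizing constant vanish before time tends to infinity. The encoders are not trained. The deep-decoder theorem is local and requires a smooth activation. We report no experiments. Corner localization is also slow: a rough evaluation for $d=2$ puts the corner and bulk decay rates about two percent apart, so Theorem 4.1(a) is the relevant statement for short runs. Joint training of the encoders, and long runs at a fixed step size, remain open.

## Appendix

### A.1 Auxiliary Results

The first lemma is a version of the averaging principle of Dereich, Jentzen and Kassing (2025) for a vanishing stabilizing constant.

**Lemma A.1.** *Suppose that on an open set $U$ the map $\theta\mapsto\nabla\ell(\theta)$ is continuous in $L^2$, and no coordinate is almost surely zero. Run Adam from a point of $U$ with step $\eta$ and stabilizing constant $\varepsilon$. As $(\eta,\varepsilon)\to0$, the interpolated paths are tight, and every limit solves (2) until it leaves $U$.*

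*Proof.* The normalized update $u_n$ is bounded coordinatewise by $M/(1-b_1)$, which gives tightness. Stop the iteration on leaving a compact subset of $U$.

Fix $R$. Define $u_n^*$ by applying $\Phi$ to the last $R$ gradients, recomputed at $\theta_{n-R}$ with the same draws and extended by zeros. For $n\eta$ bounded away from zero, the corresponding moving averages differ in $L^1$ by at most $o(1)+Cb_2^R$, and the bias corrections tend to one.

By compactness, there is $c>0$ such that each gradient coordinate exceeds $c$ in absolute value with probability at least $c$. The denominators are thus bounded away from zero in probability, uniformly as $R\to\infty$. Since updates are bounded, both

$$E|u_n-u_n^*|\quad\text{and}\quad E\big|E(u_n^*\mid\mathcal F_{n-R})-\mathcal A(\nabla\ell(\theta_{n-R}))\big|$$

vanish when $(\eta,\varepsilon)\to0$ and then $R\to\infty$.

The centered variables $u_n^*-E(u_n^*\mid\mathcal F_{n-R})$ are uncorrelated at lags of at least $R$. Their sums over $O(1/\eta)$ steps, multiplied by $\eta$, vanish in $L^2$. The field in (2) is continuous by bounded convergence. Passing to the limit gives the integral form of (2). ∎

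**Lemma A.2.** *Let $g$ be standard normal or have the law of some $g_\rho$. Let $\delta$ be any random variable on the same space. Constants depend only on $b_1,b_2$.*

*(i) $|\mathcal A(g+\delta)-\mathcal A(g)|\le C\|\delta\|_2$.*

*(ii) If $g$ is symmetric, there is a bounded, even, strictly positive function $\omega$, depending only on its law, such that*
$$|\mathcal A(g+\delta)-E\{\omega(g)\delta\}|\le C\|\delta\|_4^2.$$

*(iii) For any square-integrable $g'>0$ and $g''$, with $g''$ symmetric given $g'$, we have $\mathcal A(g'+g'')>0$.*

*Proof.* Polar coordinates give $g_\rho\overset d=\mathcal E(\rho+\cos\varphi)$, with $\mathcal E$ standard exponential and $\varphi$ independent and uniform. The arcsine law gives

$$P(|\rho+\cos\varphi|\le z)\le\tfrac2\pi\arcsin\sqrt z\le\sqrt z\qquad(0\le z\le1).$$

Hence $E|g_\rho|^{-1/20}\le\Gamma(19/20)\cdot\frac{10}9\le\frac{20}{19}\cdot\frac{10}9$.

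The weighted arithmetic–geometric mean inequality gives $\|\mathbf g\|_q\ge\prod|g_i|^{q_i}$. Since $48q_i\le1/20$, independence and Jensen's inequality give

$$E\|\mathbf g\|_q^{-48}\le(E|g|^{-1/20})^{960}<\infty.\tag{6}$$

The map $\Phi$ is a linear functional of norm $M$ applied to $\mathbf g/\|\mathbf g\|_q$. Its increment is therefore at most $2M\|\boldsymbol\delta\|_q/\|\mathbf g\|_q$. Its first-order Taylor remainder is at most $C\|\boldsymbol\delta\|_q^2/\|\mathbf g\|_q^2$: use Taylor's theorem when the ratio of norms is at most $1/2$, and boundedness otherwise. With (6), Cauchy–Schwarz proves (i) and bounds the remainder in (ii).

Put $v_i=\sum_{n\ne i}q_ng_n^2$. Then

$$\partial_i\Phi=\frac{p_iv_i-q_ig_i\sum_{n\ne i}p_ng_n}{(v_i+q_ig_i^2)^{3/2}}.$$

For symmetric $g$, the second term has mean zero given $(g_i,\delta_i)$. Thus (ii) holds with

$$\omega(z)=\sum_ip_iE\{v_i(v_i+q_iz^2)^{-3/2}\}.$$

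This function is bounded, because $v_i$ stochastically dominates $b_2\|\mathbf g\|_q^2$.

For (iii), the function $z\mapsto z/(v_i+q_iz^2)^{1/2}$ is odd and strictly increasing. Pairing $g''$ with $-g''$ shows that every summand of $\Phi$ has positive mean. ∎

The next lemma uses only Proposition 3.1(i) and, in its second part, the existence of a solution of (5). The order-preserving argument is classical; see Crandall and Tartar (1980) and Gaubert and Gunawardena (2004).

**Lemma A.3.** *(i) Let $x$ solve (4). Suppose that a Lipschitz path $\bar x$ satisfies $\dot{\bar x}_k\ge-\kappa_kF(\lambda_k(\bar x))$ on an index set $S$. If $\bar x\ge x$ initially and outside $S$, then $\bar x\ge x$ throughout. The reversed inequalities give the reversed conclusion.*

*(ii) Let $x$ solve (4) with an added term $\zeta(t)$, and let $x^\circ$ solve (4). Then $\max(x-x^\circ)$ increases, and $\min(x-x^\circ)$ decreases, by at most $\int|\zeta|_\infty$. If $\zeta$ is integrable and Assumption 1 holds, then $e^{\nu t}w(t)\to C\psi$ for some $C>0$.*

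*Proof.* At an index maximizing $x_k-\bar x_k$ we have $\lambda_k(x)\le\lambda_k(\bar x)$. Since $F$ is decreasing, the field at $x$ is at most the field at $\bar x$ in that coordinate. This proves (i) and the first assertion of (ii).

Take $x^\circ=\log\psi-\nu t$ and $z=x-x^\circ$. Both $\max z$ and $\min z$ converge. By Arzelà–Ascoli, a sequence of time shifts of $z$ converges locally uniformly to an unperturbed solution on $\mathbb R$ whose maximum and minimum are constant.

At a maximizing index $k$ of this solution, $\dot z_k=0$. Strict monotonicity of $F$ forces $z_l=z_k$ whenever $A_{kl}>0$. Connectivity makes all coordinates equal, so the two limits coincide. ∎

### A.2 Proofs of the Main Results

**Proof of Proposition 3.1.**

*Step 1: a derivative formula.* Put $\varsigma^2=1+2\rho^2$ and

$$g=\mathcal E(\rho+\cos\varphi)/\varsigma,\qquad X=\mathcal E(1-2\rho\cos\varphi).$$

Then $dg/d\rho=X/\varsigma^3$. Direct calculation gives $Eg^2=EX=1$, $E(gX)=0$, and

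$$Eg^4=\frac{24\rho^4+72\rho^2+9}{(1+2\rho^2)^2}\le13,\qquad E(gX)^2=\frac{12(1-3\rho^2+4\rho^4)}{1+2\rho^2}\le12,$$

$$EX^4=24(1+12\rho^2+6\rho^4)\le456.$$

For independent copies define $\bar g=\sum p_ig_i$, $\bar X=\sum p_iX_i$, $v=\sum q_ig_i^2$ and $Y=\sum q_ig_iX_i$. Almost surely,

$$\varsigma^3\frac{d\Phi}{d\rho}=\bar Xv^{-1/2}-\bar gYv^{-3/2}.\tag{7}$$

Since $\sum q_i^2=(1-b_2)/(1+b_2)\le1/1999$, both $\|v-1\|_2$ and $\|Y\|_2$ are at most $0.078$.

*Step 2: negative moments.* The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives $Ee^{-tv}\le\exp(-t+13t^2/3998)$. Hence

$$P(v\le1-z)\le e^{-76z^2}.$$

By (6), $Ev^{-24}\le(3^{1/40}\cdot\frac{20}{19}\cdot\frac{10}9)^{960}\le e^{177}$. Split at $v=1/2$ and $v=1/16$, and use Hölder's inequality on the lowest range:

$$Ev^{-6}\le64+16^6e^{-19}+e^{177/4}e^{-50}\le65.$$

*Step 3: monotonicity.* We have $|v^{-1/2}-1|\le\frac12|v-1|v^{-3/4}$. Hölder's inequality with exponents $4,2,4$ shows that the expectation of (7) differs from $1$ by at most

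$$0.078\left(\tfrac12\,456^{1/4}\,65^{1/8}+13^{1/4}\,65^{1/4}\right)<\tfrac34.$$

The same bounds justify Fubini's theorem. Thus $\rho\mapsto\mathcal A(g_\rho)$ is Lipschitz and strictly increasing on $[0,1]$. It vanishes at $0$ by symmetry.

Also $E\bar g=\rho/\varsigma$ and $E|\bar g(v^{-1/2}-1)|=O(\sqrt{1-b_2})$. Substituting $\rho=\lambda^{-1/2}$ proves (i).

*Step 4: the profile.* For $0<\nu<F(1)\min\kappa$, put $e_k=F^{-1}(\nu/\kappa_k)-1$. The spectral radius of $\operatorname{diag}(e)^{-1}(A-I)$ is continuous in $\nu$ and tends to zero as $\nu\to0$.

It is at least $A_{kl}/\sqrt{e_ke_l}$ for $k\neq l$, so it tends to infinity at the other endpoint. Choose $\nu$ at which it equals one. The Perron–Frobenius theorem supplies $\psi$ satisfying (5). Uniqueness follows from Lemma A.3(ii). ∎

We will also need that $\operatorname{osc}\log\psi$ is bounded when $\kappa$ ranges over a compact set of positive vectors. At a largest entry of $\psi$ we have $\lambda_k\le K$, so $\nu\ge F(K)\min\kappa$. Then (5) bounds every $\lambda_l$, and connectivity bounds all ratios of entries.

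**Proof of Theorem 3.2.** The gradient for a head weight is the gradient for the corresponding output multiplied by $h_{ji}$. By scale invariance, output $k$ moves $\kappa_k$ times as fast as its bias.

Put $e=H(\mu-\hat\alpha)$, $s_k^2=\sum_lH_{kl}^2\sigma_l^2$ and $\chi(z)=\mathcal A(z+Z)$, where $Z$ is standard normal. As in (3),

$$\dot\mu_k=-\kappa_k\chi(e_k/s_k),\qquad \dot x_k=-\kappa_k\mathcal A\big(g_{\lambda_k^{-1/2}}+\xi_ke_k/s_k\big).\tag{8}$$

Lemma A.2(iii), applied with $g'$ proportional to $\xi_k^2$, shows that each $\sigma_k$ is nonincreasing.

The function $\chi$ is odd and continuous. It is positive on $(0,\infty)$, has positive derivative at zero by Lemma A.2(ii), and tends to one. Hence $\chi(z)\ge c\min(z,1)$ for $z\ge0$. With $Q=\frac12|\mu-\hat\alpha|_H^2$, we obtain

$$\dot Q\le-c\min\{\sqrt Q,\ Q/|\sigma|\}.$$

Thus $Q\to0$.

Suppose some $\sigma_k$ had a positive limit. Then $\lambda_k$ would be bounded and $e_k/s_k\to0$. By (8) and Lemma A.2(i), eventually $\dot x_k\le-c$, a contradiction. So $\sigma\to0$, and $Q$ decays faster than every exponential.

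Speeds are bounded, so $s_k\ge ce^{-Ct}$. Hence $e_k/s_k$ is integrable. By Lemma A.2(i), equation (8) is an integrable perturbation of (4), and Lemma A.3(ii) applies. If $Q(0)=0$, then $Q\equiv0$ and there is no perturbation. ∎

**Proof of Theorem 3.3.** Regard $W\gamma$ as a shift of the first-layer biases, so that $\mu(\gamma)=m(\vartheta+W\gamma)$. Let $\bar\sigma$ and $x$ refer to $\gamma=0$. Put

$$s=\max_k\bar\sigma_k,\qquad e(\gamma)=m(\vartheta)-\hat\alpha+Dm(\vartheta)W\gamma,\qquad Q=\tfrac12E|e(\gamma)|_H^2.$$

Choose a compact neighborhood $U$ of $\vartheta^*$ on which the nondegeneracy conditions of Assumption 4 persist. There the $h_{ji}$ are bounded away from zero, since they are the derivatives of $m$ with respect to mean-head weights. Also $Q\asymp\Delta^2$, where $\Delta=|m-\hat\alpha|+|W|$.

Choose $C_1$, independent of $T$, larger than $\operatorname{osc}x(0)+2\sup_U\operatorname{osc}\log\psi+2$. For a small $\delta$ fixed below, work on the maximal interval where

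$$\vartheta\in U,\qquad\operatorname{osc}x\le C_1,\qquad Q\le s^3,\qquad(1+t)\sqrt s\le\delta.\tag{9}$$

All four conditions hold strictly at time zero for large $T$, because $s(0)\asymp e^{-T/2}$. Constants below are independent of $T$ and of $\delta\le1$. Random remainders are bounded in each fixed $L^p$.

*Step 1: gradients.* Speeds are at most $M$, so the variance-head weights are $O(1+t)$. The hidden layers are Lipschitz in $W\gamma$, so $\sigma_k(\gamma)=\bar\sigma_k\{1+O((1+t)\Delta)\}$. For any coordinate $\iota$ of $\vartheta$, Taylor expansion and (9) give

$$\alpha-\hat\alpha=\bar\sigma\odot\xi+e(\gamma)+O(s^2),\qquad\partial_\iota\alpha=\partial_\iota m+O((1+t)s).$$

Consequently

$$\partial_\iota\ell=s_\iota Z_\iota+\partial_\iota m^\top He(\gamma)+O((1+t)s^2).$$

Here $Z_\iota$ is standard normal and independent of $\gamma$, and $s_\iota\asymp s$. When $\iota$ is a first-layer bias, the gradient for $W_{\iota i}$ is $\gamma_i\partial_\iota\ell$.

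*Step 2: the mean network.* Define

$$\Gamma_\iota=E\{\partial_\iota m^\top He(\gamma)\},\qquad\Gamma_{\iota i}=E\{\gamma_i\partial_\iota m^\top He(\gamma)\}.$$

Then $\nabla_{(\vartheta,W)}Q=\Gamma+O(\Delta^2)$.

We claim that $|\Gamma|\asymp\Delta$. The upper bound is immediate. For the lower bound, the output biases contribute $H(m-\hat\alpha)$, and

$$\sum W_{\iota i}\Gamma_{\iota i}=E|Dm\,W\gamma|_H^2\ge c|W|^2.$$

Apply Lemma A.2(ii) with $g=Z_\iota$ and with $g=\gamma_iZ_\iota$. In the second case, evenness of $\omega$ removes every term of $e(\gamma)$ except the one proportional to $\gamma_i$. We obtain

$$\dot\vartheta_\iota=-\omega_1\Gamma_\iota/s_\iota+O((1+t)s),\qquad\dot W_{\iota i}=-\omega_2\Gamma_{\iota i}/s_\iota+O((1+t)s),$$

with positive constants $\omega_1=E\omega(Z_\iota)$ and $\omega_2=E\{\omega(\gamma_iZ_\iota)\gamma_i^2\}$, each formed with its own $\omega$. For small $\delta$ it follows that

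$$|\dot\vartheta|\le C\sqrt s,\qquad\dot Q\le-c\Delta^2/s+C(1+t)\Delta s.$$

*Step 3: the variance heads.* The gradient for weight $a_{ki}$ is

$$\tfrac12h_{ji}(\vartheta)\sqrt{w_k(Aw)_k}\,\{g_{\lambda_k^{-1/2}}+O(\sqrt s)\}.$$

The same holds for the bias, with $h_{ji}$ replaced by $1$. Lemma A.2(i) and the bound on $\dot\vartheta$ give

$$\dot x_k=-\kappa_k(\vartheta)F(\lambda_k(x))+O((1+t)\sqrt s).\tag{10}$$

*Step 4: the conditions (9) persist.* The $\lambda_k$ are bounded. For small $\delta$, (10) gives $-C\le\dot x_k\le-c$, so $s(t)\le s(0)e^{-ct}$. For large $T$, the first and fourth conditions therefore remain strict.

If $Q=s^3$, then $\dot Q\le-cs^2+C\delta s^2$, whereas the right derivative of $s^3$ is at least $-Cs^3$. For small $\delta$, the third condition remains strict.

Finally, fix $t^*$ in the interval. On $[0,t^*]$ we have $|\kappa(\vartheta(t))-\kappa(\vartheta(t^*))|\le C\sqrt{s(0)}e^{-ct}$. Thus (10) is a perturbation of (4), with speeds frozen at $t^*$, whose integral is at most $C\sqrt{s(0)}$. Comparison with $\log\psi-\nu t$ in Lemma A.3(ii) gives $\operatorname{osc}x(t^*)\le C_1-1$.

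Hence (9) holds for all time. The parameter $\vartheta$ converges and $\Delta\to0$. The last argument now applies with $t^*=\infty$, giving the uniform $O(e^{-T/4})$ approximation and $e^{\nu t}w\to C\psi$. The conclusion follows from

$$\operatorname{Cov}(\alpha)=\operatorname{diag}(\bar\sigma_k^2)+O(s^3).\qquad∎$$

**Proof of Theorem 4.1.**

*Step 1: the matrix $A$.* Let $G$ be the one-dimensional Gram matrix at unit knot spacing, and let $u_k$ be a point in the support of spline $k$. Bernstein's inequality and a union bound give, with probability tending to one,

$$\frac{\tau^2L^d}{N}H=\operatorname{diag}\{f(u_k)\}\,(I_{J+1}\otimes G^{\otimes d})+O(1/L)\tag{11}$$

entrywise. Indeed, the sampling error is $O\{(L^d\log L/N)^{1/2}\}$, and $f$ is Lipschitz. Entries vanish when the spatial indices differ by more than $3$ in some coordinate.

Consequently $A=I\otimes A_1^{\otimes d}+O(1/L)$ on this band, where $(A_1)_{ii'}=G_{ii'}^2/(G_{ii}G_{i'i'})$.

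Rows of $G$ with $\operatorname{dist}(i)\ge6$ equal $(1,120,1191,2416,1191,120,1)/5040$ on the band. The corresponding rows of $A_1$ sum to $\Lambda$. At the boundary, integration of the cubic pieces gives:

| $i$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $G_{ii}$ | $1/7$ | $31/140$ | $183/560$ | $151/315$ | $151/315$ |
| $G_{i,i+1}$ | $7/80$ | $5/32$ | $283/1260$ | $397/1680$ | $397/1680$ |

The first four entries $(A_1)_{i,i+1}$ exceed $0.24$, $0.33$, $0.32$ and $0.24$. The test vector $(2,4,5,4,2)$ shows that the leading $5\times5$ block of $A_1$ has top eigenvalue at least $1+33.68/65>1.51$. The same holds at the other end. This gap above $\Lambda$ drives (b) and (c).

By Theorem 3.2, whose last assertion does not use connectivity, $x$ solves (4).

*Step 2: proof of (a).* At $\operatorname{bd}(k)\ge6$, the initial value of $\lambda_k$ is $\Lambda^d+O(1/L)$. By Proposition 3.1(i), the $k$th component of the field is Lipschitz in the coordinates within the band, uniformly in $L$. For large $C$, the paths

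$$x_k(0)-F(\Lambda^d)t\pm\{Ct/L+e^{Ct+6-\operatorname{bd}(k)}\}$$

are therefore super- and subsolutions at these indices. They enclose $x_k(t)$ at the remaining indices because speeds are bounded. Lemma A.3(i) proves (a).

*Step 3: a bound on neighboring differences.* Let $\lambda^*=\max_k\lambda_k(x(0))$, which is bounded by (11). The path $x(0)-F(\lambda^*)t$ is a supersolution. Applying comparison twice gives

$$x(t+h)\le x(t)-F(\lambda^*)h.$$

Hence $\lambda_k(x(t))\le\lambda^*$ for all $t$. Nearest neighbors within one coefficient surface have $A_{kl}\ge0.2$, so

$$|x_k(t)-x_l(t)|\le C\quad\text{for such neighbors and all }t.\tag{12}$$

*Step 4: proof of (b).* Put $\nu_1=F(1.5\Lambda^{d-1})$ and $\nu_2=F(1.495\Lambda^{d-1})$, so that $\nu_1<\nu_2$.

Suppose $\operatorname{bd}(k)\le5$. Form a box of indices near $k$, within the same surface. Use the five outermost indices on an axis where $k$ is near the boundary, and $R$ consecutive interior indices on each other axis. Its principal submatrix has top eigenvalue at least

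$$1.51\{\Lambda(1-6/R)\}^{d-1}-O(1/L).$$

For a fixed large $R$, this exceeds $1.5\Lambda^{d-1}$. Discarding terms outside the box can only lower $\lambda_k$. Comparison with the Perron vector of the box, together with (12), gives

$$x_k(t)\ge x_k(t')-\nu_1(t-t')-C\qquad(0\le t'\le t).\tag{13}$$

Fix $t$, put $x^*=\max_lx_l(t)$, and choose $c>0$ with $e^{3c}\Lambda<1.494$. On $[0,t]$ define

$$\bar x_k(t')=x^*+C+\max\{\nu_1t-\nu_2t',\ \nu_1(t-t')-c\operatorname{bd}(k)\}.$$

By (13) and the bounded initial oscillation, $\bar x$ dominates $x$ at time zero and at all indices with $\operatorname{bd}(k)\le5$.

At the other indices, entries of $\bar x$ within the band differ by at most $3c$. Thus $\lambda_k(\bar x)\le1.495\Lambda^{d-1}$, and the field is at most $-\nu_2$. The time derivative of $\bar x_k$ is at least $-\nu_2$. So $\bar x$ is a supersolution, and evaluation at $t'=t$ proves (b).

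*Step 5: proof of (c).* Let $\Lambda_1\ge1.51$ be the top eigenvalue of $A_1$. Then $\lambda_{\max}(A)\ge\Lambda_1^d-O(1/L)$.

Fix an axis, and let $\Psi_i$ be the Euclidean norm of the entries of $\psi$ with coordinate $i$ on that axis. The corresponding $(i,i')$ block of $A$ has operator norm at most $(A_1)_{ii'}\Lambda_1^{d-1}+O(1/L)$. For $\operatorname{dist}(i)\ge6$, the eigenvector equation gives

$$\Psi_i\le\{\Lambda/\Lambda_1+O(1/L)\}\max_{|i'-i|\le3}\Psi_{i'}\le0.99\max_{|i'-i|\le3}\Psi_{i'}.$$

Iteration yields $\Psi_i\le0.99^{(\operatorname{dist}(i)-5)/3}\|\psi\|_2$. Choosing the axis that attains $\operatorname{co}(k)$ proves (c). ∎

**Proof of Corollary 4.2.** Suppose first that $t_L=o(L)$. By (a) and (11), outside $o(K)$ indices, $w_k(t_L)$ equals a common factor times $f(u_k)\{1+o(1)\}$. Since $f$ is continuous, values arbitrarily close to each of its extremes occur on a positive fraction of the indices. Hence $q\ge\max f/\min f$.

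Otherwise, $t_L\ge\delta L$ along a subsequence, for some $\delta>0$. By (b), there is $c>0$ such that a positive fraction of the indices satisfy $w_k\le Ce^{-cL}\max w$. By (12), a positive fraction near a maximizing index satisfy $w_k\ge e^{-cL/2}\max w$. No fixed $q$ accommodates both sets. ∎
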